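# Beyond Sufficient Conditions: Exact Criteria and Sharp Times for Regime Switching in Score-Based Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data are weakly log-concave, the backward drift of a Score-based Generative Model (SGM) is contractive at all large noise levels. We ask which data distributions undergo this switch of regime, and we give a complete answer. The switch occurs if and only if the exponential tilts of the data have uniformly bounded covariance, and if and only if every noised marginal is weakly log-concave. In particular, for data with a Lipschitz score, weak log-concavity is necessary as well as sufficient. The proof rests on an estimate that runs against the Ornstein–Uhlenbeck (OU) flow: a Lipschitz score at one time forces a Lipschitz score at all earlier positive times. We deduce that convexity at infinity obeys an exact evolution law. For tilt covariances bounded by one, the worst-case switching time in dimension $d$ is $\frac14\log(2d)+o(1)$. Finally, we classify the finite Gaussian mixtures that switch. All the others fail to have a Lipschitz score at every noise level.

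## 1. Introduction

SGMs (Song et al., 2021) produce samples by reversing a diffusion that turns data into noise. Their accuracy in Wasserstein distance depends on how fast nearby backward trajectories separate, and hence on the convexity of the log-densities along the forward process.

**Regime switching.** Gentiloni Silveri and Ocello (2025) base their $\mathcal W_2$ analysis on the following phenomenon. If the data are weakly log-concave, the forward marginals become strongly log-concave in finite time, and the backward drift is contractive from some noise level on. Errors can then be amplified only during a bounded time window.

Weak log-concavity enters their argument as a sufficient condition. Since the flow is smoothing, one might expect many other distributions to acquire it along the way. This suggests a question: *which data distributions switch regime, and how late can they do so?*

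**Related literature.** Two lines of work are relevant.

The *first* gives sufficient conditions for the creation of log-concavity.

- Measures supported in a ball of radius $R$ are log-concave after heat time $R^2$ (Lee and Vázquez, 2003; Bardet et al., 2018).
- Brigati and Pedrotti (2024) treat log-Lipschitz perturbations of strongly log-concave measures, including one-dimensional Gaussian mixtures. They ask which measures become log-concave, and show that no tail condition suffices.
- Weak log-concavity is propagated forward in time by Conforti (2024), Conforti et al. (2023) and Chaintron et al. (2025). Assumptions of this type underlie the sampling bounds of Kremling et al. (2025), Koike (2026), Stéphanovitch (2026) and Zhang et al. (2026).
- In the negative direction, Mooney et al. (2024) construct a Lipschitz score that stops being Lipschitz at a finite time.

We know of no converse to these sufficient conditions.

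The *second* concerns measures whose exponential tilts have bounded covariance, called semi-log-concave by Eldan and Shamir (2022) and tilt-stable by Bizeul (2023); see also Chen and Eldan (2022). Anari et al. (2024) transfer covariance bounds from small to large noise. The opposite direction was studied by Bizeul for *log-concave* measures, through centred Gaussian reweightings of sub-Gaussian laws. Our Lemma B.1 uses the same device, for which we claim no novelty. Here it is applied without log-concavity and yields a bound with the optimal leading constant.

**Contributions.** We prove that tilt stability is necessary and sufficient for the switch (Theorem 3.2). This settles the strongly log-concave version of the question of Brigati and Pedrotti. It also shows that the known sufficient conditions become necessary after an arbitrarily short time.

We show that score regularity propagates backward (Theorem 3.3). A single number then determines the convexity at infinity of every marginal and the exact set of times at which the score is Lipschitz (Theorem 3.4).

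We give an explicit criterion for Gaussian mixtures (Theorem 4.1), and we determine the worst-case switching times with their leading constants (Theorems 5.1 and 5.2).

Section 2 fixes notation and Section 3 states the main results. Section 4 treats Gaussian mixtures, Section 5 gives the switching times, and Section 6 outlines the argument. Full proofs are in the appendices.

## 2. Score Generative Models

Let $\pi$ be any probability measure on $\mathbb R^d$ other than a Dirac mass, for which everything below is trivial. The forward process is
$$\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad X_0\sim\pi .$$
For $t>0$, write $p_t=e^{-U_t}$ for the density of $X_t$. The backward drift at noise level $t$ is $b_t(x)=x+2\nabla\log p_t(x)$. It is *contractive* if $\langle b_t(x)-b_t(y),x-y\rangle\le0$ for all $x,y$, that is, if $\nabla^2U_t\succeq I/2$. With $\inf\varnothing=\infty$, set
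$$\xi^\star=\inf\{t>0:p_t\text{ is log-concave}\},\qquad T^\star=\inf\{t>0:b_t\text{ is contractive}\}.$$

### 2.1 Tilts and posterior covariances

Throughout, $s=e^{2t}-1$. Let $q_s=e^{-V_s}$ be the density of $\pi*\mathcal N(0,sI)$, so that
$$U_t(x)=V_s(e^tx)-dt.\tag{1}$$
For $\lambda\in\mathbb R$ and $\theta\in\mathbb R^d$, define the probability measure
$$\pi_{\lambda,\theta}(\mathrm dy)\propto e^{\langle\theta,y\rangle-\lambda|y|^2/2}\,\pi(\mathrm dy),$$
and put
$$\beta(\lambda)=\sup_\theta\|\operatorname{Cov}\pi_{\lambda,\theta}\|_{\rm op},\qquad \Theta(\lambda)=\sup_\theta\operatorname{tr}\operatorname{Cov}\pi_{\lambda,\theta}.$$
Both are $+\infty$ if some normalizing integral diverges. We abbreviate $\beta=\beta(0)$ and $\Theta=\Theta(0)$, so $\beta\le\Theta\le d\beta$. A subscript, as in $\beta_\nu$, indicates another base measure.

The posterior of $X_0$ given $e^tX_t=x$ is $\pi_{1/s,x/s}$. If $m_s(x)$ denotes its mean, differentiation under the integral gives
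$$\nabla V_s(x)=\frac{x-m_s(x)}s,\qquad \nabla^2V_s(x)=\frac Is-\frac{\operatorname{Cov}\pi_{1/s,x/s}}{s^2}.\tag{2}$$
Thus $\nabla\log p_t$ is Lipschitz if and only if $\beta(1/s)<\infty$.

## 3. Exact criteria for OU-based SGMs

The convexity profile of a differentiable function $U$ is
$$\kappa_U(r)=\inf_{|x-y|=r}\frac{\langle\nabla U(x)-\nabla U(y),x-y\rangle}{r^2}.$$

**Definition 3.1.** The function $U$ is *weakly convex*, and $e^{-U}$ is *weakly log-concave*, if there are $\alpha,M>0$ such that
$$\kappa_U(r)\ge\alpha-f_M(r)/r\quad\text{for all }r>0,\qquad f_M(r)=2\sqrt M\tanh(r\sqrt M/2).$$

We compare two assumptions. The first is that of Gentiloni Silveri and Ocello (2025).

**H1.** The measure has a density $e^{-U}$ with $U$ weakly convex, and $\langle\nabla U(x)-\nabla U(y),x-y\rangle\le L|x-y|^2$ for some $L$ and all $x,y$.

**TS** (tilt stability). $\beta<\infty$.

Since $f_M(r)\le Mr$, H1 makes $U$ both semiconvex and semiconcave, so $\nabla U$ is Lipschitz. Assumption TS does not require a density.

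### 3.1 Main results

**Theorem 3.2.** *The following are equivalent.*

*(a) $T^\star<\infty$.*

*(b) $p_t$ is strongly log-concave for some $t>0$.*

*(c) $p_t$ is weakly log-concave for some $t>0$.*

*(d) For every $t>0$, $p_t$ satisfies H1, and $U_t$ is the sum of a strongly convex function and a Lipschitz function.*

*(e) $\pi$ satisfies TS.*

*Moreover, $\pi$ itself satisfies H1 if and only if it has a positive density with Lipschitz score and $T^\star<\infty$.*

The main tool transfers information from large noise to small noise.

**Theorem 3.3 (Backward propagation).** *Suppose that $\beta(\lambda)<\infty$. For every $u>0$,*
$$\Theta(\lambda+u)\le\Theta(\lambda),\qquad \beta(\lambda+u)\le\beta(\lambda)\,\frac{u\,\Theta(\lambda)+4}{1+u\,\beta(\lambda)}.$$

Define the *critical convexity* of $\pi$ by
$$\alpha_\star=\sup\{a\in\mathbb R:\beta(-a)<\infty\}\in[-\infty,+\infty].$$

**Theorem 3.4 (Convexity at infinity).** *TS holds if and only if $\alpha_\star>0$. Let $t>0$.*

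*(i) If $1+\alpha_\star s>0$, then $\nabla\log p_t$ is Lipschitz and*
$$\lim_{r\to\infty}\kappa_{U_t}(r)=\sup_{r>0}\kappa_{U_t}(r)=\frac{\alpha_\star}{\alpha_\star+(1-\alpha_\star)e^{-2t}},$$
*where the right-hand side is read as $1/(1-e^{-2t})$ if $\alpha_\star=+\infty$.*

*(ii) If $1+\alpha_\star s\le0$, then $\nabla\log p_t$ is not Lipschitz and $\kappa_{U_t}(r)=-\infty$ for every $r>0$.*

*(iii) If $\pi=e^{-U}$ with $\nabla U$ Lipschitz, then $\lim_{r\to\infty}\kappa_U(r)=\sup_r\kappa_U(r)=\alpha_\star$.*

**Remark 3.5.** These results have three consequences.

- The expression in (i) is the leading term of the lower bound used by Gentiloni Silveri and Ocello, due to Conforti et al. (2023). For the optimal $\alpha$ it is an identity. The flow removes non-convexity at bounded scales, but it cannot change the sign of the convexity at infinity.
- Any sampling guarantee proved under H1 applies to the early-stopped target $p_\delta$ whenever $\pi$ satisfies TS. If TS fails, no choice of $\delta$ brings $p_\delta$ within H1.
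- By (2), the first inequality of Theorem 3.3 says that $s\mapsto s^2\sup_x\Delta\log q_s(x)+ds$ is non-decreasing, for every initial measure.

## 4. Gaussian mixture example

**Theorem 4.1.** *Let $\pi=\sum_{i=1}^nw_i\,\mathcal N(\mu_i,\Sigma_i)$ with $w_i>0$ and $\Sigma_i\succ0$. Consider the following condition.*

**(GM)** *One of the covariances, $\Sigma_\star$, satisfies $\Sigma_\star\succeq\Sigma_i$ for all $i$, and*
$$\mu_i\in\operatorname{conv}\{\mu_j:\Sigma_j=\Sigma_\star\}+\operatorname{Range}(\Sigma_\star-\Sigma_i)\qquad\text{for all }i.$$

*If (GM) holds, then $\pi$ satisfies H1 and $\alpha_\star=1/\|\Sigma_\star\|_{\rm op}$. Otherwise $\alpha_\star=-\infty$, and for no $t\ge0$ is $p_t$ log-concave, weakly log-concave, or of Lipschitz score.*

**Remark 4.2.** Condition (GM) holds for a common covariance, for scalar covariances, and in dimension one. The remark following Proposition 4.1 of Gentiloni Silveri and Ocello (2025) extends H1 to arbitrary full-rank covariances. That extension fails for $d\ge2$, although the proposition itself is unaffected.

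For instance, the equal mixture of $\mathcal N(0,\operatorname{diag}(1,2))$ and $\mathcal N(0,\operatorname{diag}(2,1))$ has
$$U(x)=\tfrac38|x|^2-\log\cosh\frac{x_1^2-x_2^2}8+\text{const}.$$
At $(R,R)$, its second derivative in the direction $(1,-1)/\sqrt2$ is $\frac34-\frac{R^2}8$.

Ordered covariances are not enough either. A mixture of $\mathcal N(0,\operatorname{diag}(2,1))$ and $\mathcal N(e_2,I)$ violates the condition on the means.

## 5. Regime Switching

Theorem 3.4 divides all data distributions into three classes.

- **$\alpha_\star>0$.** The score is Lipschitz at all positive times, and the drift becomes contractive.
- **$\alpha_\star=0$.** The score is Lipschitz at all positive times, and the drift is never contractive.
- **$\alpha_\star<0$.** Among positive times, the score is Lipschitz exactly for $t<\frac12\log(1+1/|\alpha_\star|)$, and $p_t$ is never log-concave. In particular, a blow-up such as that of Mooney et al. (2024) is permanent.

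In the first class we have explicit constants.

**Theorem 5.1.** *Assume TS, and set $\Gamma_s=\min\{\Theta,\ \beta(\Theta+4s)/(s+\beta)\}$. For every $t>0$, $p_t$ satisfies H1 with*
$$\alpha_t=\frac{1+s}{s+\beta},\qquad M_t=\frac{2(1+s)\Gamma_s}{s^2},\qquad L_t=\frac{1+s}s.$$
*The switching times satisfy*
$$e^{2\xi^\star}-1\le\min\{\Theta,\ \sqrt{\beta\Theta}+3\beta\},\qquad \beta-2\le e^{2T^\star}-1\le\sqrt{2\beta\Theta}+7\beta.$$

For data in a ball of radius $R$, we have $\Theta\le R^2$. The classical heat time $R^2$ therefore improves to $\min\{R^2,R\sqrt\beta+3\beta\}$. The lower bound on $T^\star$ is attained by $\mathcal N(0,\beta I)$ for $\beta\ge2$. The upper bounds are asymptotically optimal.

**Theorem 5.2.** *Let $d\ge2$, and take all suprema over measures on $\mathbb R^d$ with $\beta\le1$. For every $s>0$,*
$$\frac{d-6-4s\log d}{1+s}\le\sup_\pi\beta(1/s)\le\frac{d+4s}{1+s}.\tag{3}$$
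*As $d\to\infty$,*
$$\sup_\pi e^{2\xi^\star}=\sqrt d+O(\log d),\qquad \sup_\pi e^{2T^\star}=\sqrt{2d}+O(\log d).$$
*For fixed $t$, the worst-case value of $M_t$ in Theorem 5.1 is optimal up to a factor $2+o(1)$.*

The lower bound $T^\star\ge\frac12\log(\beta-1)$ is a worst-case analogue of the speciation time of Biroli et al. (2024). Theorems 5.1 and 5.2 show that $T^\star$ can exceed this scale by $\frac14\log d$, and by no more up to a constant. Related delays, for classes not separated by their means, are studied by Achilli et al. (2026).

## 6. Sketch of the proof of the main result

**Toward smaller noise.** Each posterior can be written as a *linear* tilt of $\pi$, reweighted by a Gaussian centred at the mean of that same tilt. Such a reweighting cannot increase the second moment about the centre. Moreover, the centre is a contraction of the observation. The denoiser is therefore within bounded distance of a contraction, which gives weak log-concavity.

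**Toward larger noise.** A bound on $\kappa_{V_s}(r)$ at a single distance $r$ controls the growth of a log-Laplace transform at all large distances. This allows us to divide out a Gaussian factor while keeping all tilts of bounded covariance. The exponents in the two directions match, which gives Theorem 3.4.

**Sharpness.** We hide two atoms near the centre of a product measure. No linear tilt gives them appreciable weight, but a weak Gaussian reweighting makes them dominant.

## 7. Conclusions

Regime switching is equivalent to tilt stability and, for data with a Lipschitz score, to weak log-concavity. The assumption H1 thus describes exactly the regular data for which a contractive regime exists.

For plain log-concavity, our results decide every case except $\alpha_\star=0$, where both outcomes occur. The Laplace law is log-concave and the Cauchy law never becomes so, yet both have $\alpha_\star=0$ by Theorem 3.4. We leave a criterion for this boundary case open.

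# Appendix

Appendix A proves Theorem 4.1. Appendix B proves Theorems 3.3 and 3.4, and Appendix C proves Theorems 3.2, 5.1 and 5.2. Appendix D contains two elementary lemmas. Appendices B and C do not use Appendix A.

We use two classical facts (Brascamp and Lieb, 1976).

- **(BL1)** A $\sigma^{-2}$-strongly log-concave law has covariance at most $\sigma^2I$.
- **(BL2)** Its convolution with $\mathcal N(0,sI)$ is $(\sigma^2+s)^{-1}$-strongly log-concave. The case $\sigma=\infty$ is allowed.

## A. Gaussian mixture example

**Lemma A.1.** *Let*
$$F(x)=\log\sum_{i=1}^n\exp\big(c_i+\langle a_i,x\rangle+\tfrac12x^\top Q_ix\big),$$
*with $Q_i$ symmetric. Then $\nabla^2F$ is bounded if and only if some $Q_\star\in\{Q_i\}$ satisfies, for every $i$,*
$$D_i:=Q_\star-Q_i\succeq0,\qquad a_i\in\operatorname{conv}\{a_j:Q_j=Q_\star\}+\operatorname{Range}D_i.\tag{4}$$
*In that case $F_0(x)=F(x)-\frac12x^\top Q_\star x$ has a bounded gradient.*

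*Proof.* Once $Q_\star$ is chosen, write $h(x)=\max\{\langle a_j,x\rangle:Q_j=Q_\star\}$.

**Step 1. Sufficiency.** Let $\omega_i(x)$ be the $i$-th term of the sum divided by the whole sum, and let $g_i=a_i-D_ix$. Then
$$\nabla F_0=\sum_i\omega_ig_i,\qquad \nabla^2F_0=-\sum_i\omega_iD_i+\sum_i\omega_ig_ig_i^\top-\nabla F_0\nabla F_0^\top.$$
By (4), there are vectors $v_i$ with $\langle a_i,x\rangle\le h(x)+\langle v_i,D_ix\rangle$. Also, $x^\top D_ix\ge2c|D_ix|^2$ for some $c>0$. Hence
$$\omega_i\le Ce^{\langle a_i,x\rangle-h(x)-x^\top D_ix/2}\le Ce^{|v_i||D_ix|-c|D_ix|^2}.$$
It follows that $\omega_i|g_i|^2$ is bounded, and so are $\nabla F_0$ and $\nabla^2F_0$.

**Step 2. The covariance condition.** Suppose that $\nabla^2F$ is bounded. A finite pointwise limit of functions with uniformly bounded Hessians is semiconvex and semiconcave, hence differentiable. This applies to
$$\lim_{R\to\infty}R^{-2}F(Rx)=\max_i\tfrac12x^\top Q_ix .$$
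By Lemma D.2, the maximum equals one of the quadratic forms. This gives $Q_\star$ with all $D_i\succeq0$.

**Step 3. The mean condition.** Fix $i$ and $x_0\in\ker D_i$, and let $J=\{j:D_jx_0=0\}$. For $j\notin J$ we have $x_0^\top D_jx_0>0$. Therefore
$$G(\zeta):=\lim_{R\to\infty}R^{-2}F_0(R^2x_0+R\zeta)=\max_{j\in J}\big(\langle a_j,x_0\rangle-\tfrac12\zeta^\top D_j\zeta\big).$$
The functions of $\zeta$ on the left have uniformly bounded Hessians. By Lemma D.2, $G$ equals a single term of the maximum, say that of index $k$.

The set $J$ contains every $j$ with $D_j=0$, so $G\ge h(x_0)$. This forces $D_k=0$, and then $G\equiv h(x_0)$. Evaluating at $\zeta=0$ gives $\langle a_i,x_0\rangle\le h(x_0)$ for every $x_0\in\ker D_i$.

By separation, the orthogonal projection of $a_i$ onto $\ker D_i$ lies in the projection of $\operatorname{conv}\{a_j:Q_j=Q_\star\}$. This is the second condition in (4). ∎

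*Proof of Theorem 4.1.* For $s\ge0$, apply Lemma A.1 to $F=\log q_s$, where $q_0$ is the density of $\pi$. With $P_i=(\Sigma_i+sI)^{-1}$, we have $Q_i=-P_i$ and $a_i=P_i\mu_i$. The relation $Q_\star\succeq Q_i$ is equivalent to $\Sigma_\star\succeq\Sigma_i$. Furthermore,
$$D_i=P_i-P_\star=P_\star(\Sigma_\star-\Sigma_i)P_i,\qquad a_i=P_\star\mu_i+D_i\mu_i.$$
Thus (4) is equivalent to (GM), whatever the value of $s$.

If (GM) holds, then $U-\frac12x^\top\Sigma_\star^{-1}x$ has bounded gradient and Hessian. So $\kappa_U(r)\to1/\|\Sigma_\star\|_{\rm op}$ as $r\to\infty$. Theorem 3.4(iii) identifies $\alpha_\star$, and Theorem 3.2 gives H1.

If (GM) fails, the score is not Lipschitz for any $s\ge0$, so $\alpha_\star=-\infty$ by Theorem 3.4. Differentiating as in Step 1 shows that $\nabla^2(-\log q_s)\preceq\max_i\|P_i\|_{\rm op}I$. This Hessian is therefore unbounded below, which excludes both convexity and weak convexity. ∎

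## B. Propagation of the assumptions

### B.1 Toward smaller noise

**Lemma B.1.** *Let $\nu$ be a probability measure with $\beta_0=\beta_\nu(0)<\infty$, let $\Theta_0=\Theta_\nu(0)$, and let $u>0$. Put*
$$\Gamma=\min\Big\{\Theta_0,\ \beta_0\frac{u\Theta_0+4}{1+u\beta_0}\Big\}.$$
*There is a smooth map $z:\mathbb R^d\to\mathbb R^d$ with symmetric Jacobian $0\preceq Dz\preceq\frac{\beta_0}{1+u\beta_0}I$ such that, for every $\theta$ and every unit vector $e$,*
$$\int|y-z(\theta)|^2\,\nu_{u,\theta}(\mathrm dy)\le\Theta_0,\qquad\int\langle e,y-z(\theta)\rangle^2\,\nu_{u,\theta}(\mathrm dy)\le\Gamma.$$

*Proof.* **Step 1. Recentring.** Let $\Lambda(\eta)=\log\int e^{\langle\eta,y\rangle}\nu(\mathrm dy)$, so that $0\preceq\nabla^2\Lambda\preceq\beta_0I$. The map $\eta\mapsto\eta+u\nabla\Lambda(\eta)$ is the gradient of a smooth strongly convex function, hence a diffeomorphism of $\mathbb R^d$.

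Let $\eta(\theta)$ be its inverse, and set $z(\theta)=\nabla\Lambda(\eta(\theta))$. Then $Dz=C(I+uC)^{-1}$ with $C=\nabla^2\Lambda(\eta)$, which gives the bound on $Dz$. Since $\theta=\eta+uz$,
$$\nu_{u,\theta}(\mathrm dy)\propto e^{-u|y-z|^2/2}\,\nu_{0,\eta}(\mathrm dy),$$
and $z$ is the mean of $\nu_{0,\eta}$.

**Step 2. The trace.** Let $W=Y-z$ with $Y\sim\nu_{0,\eta}$. Write $\mathbb P'$ and $\mathbb E'$ for the law reweighted by $e^{-u|W|^2/2}$. The variables $|W|^2$ and $e^{-u|W|^2/2}$ are oppositely ordered, so Chebyshev's association inequality gives
$$\mathbb E'|W|^2\le\mathbb E|W|^2\le\Theta_0.$$

**Step 3. One direction.** Taylor's formula for $\Lambda$ gives $\mathbb Ee^{\langle h,W\rangle}\le e^{\beta_0|h|^2/2}$ for all $h$. Hence $\mathbb P(\langle e,W\rangle^2>v)\le2e^{-v/(2\beta_0)}$. Jensen's inequality gives $\mathbb Ee^{-u|W|^2/2}\ge e^{-u\Theta_0/2}$. Since $|W|^2\ge\langle e,W\rangle^2$, we obtain
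$$\mathbb P'(\langle e,W\rangle^2>v)\le\min\Big\{1,\ 2\exp\Big(\frac{u\Theta_0-(u+1/\beta_0)v}2\Big)\Big\}.$$
Integrating over $v>0$ yields
$$\mathbb E'\langle e,W\rangle^2\le\frac{u\Theta_0+2\log2+2}{u+1/\beta_0}.$$
As $2\log2+2<4$, this and Step 2 prove the lemma. ∎

*Proof of Theorem 3.3.* Apply Lemma B.1 to $\nu=\pi_{\lambda,0}$, for which $\nu_{u,\theta}=\pi_{\lambda+u,\theta}$. A variance is at most the second moment about any point. ∎

**Lemma B.2.** *Suppose that $\beta(-a)<\infty$ and $1+as>0$. Let $\Gamma$ be as in Lemma B.1, for $\nu=\pi_{-a,0}$ and $u=a+1/s$. Then $V_s$ is the sum of a function with Hessian at least $kI$ and a $(\sqrt\Gamma/s)$-Lipschitz function, where*
$$k=\frac1s-\frac{\beta(-a)}{s^2(1+u\beta(-a))}\ge\frac a{1+as}.$$
*Moreover,*
$$\kappa_{V_s}(r)\ge k-\min\Big\{\frac\Gamma{s^2},\ \frac{2\sqrt\Gamma}{sr}\Big\}.\tag{5}$$

*Proof.* By (2),
$$\nabla V_s(x)=\frac{x-z(x/s)}s+\frac{z(x/s)-m_s(x)}s.$$
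The first field has a symmetric Jacobian bounded below by $kI$, so it is the gradient of a function with Hessian at least $kI$. The second field has norm at most $\sqrt\Gamma/s$, by Lemma B.1 and Jensen's inequality. This gives the decomposition and the bound $\kappa_{V_s}(r)\ge k-2\sqrt\Gamma/(sr)$.

Next, (2) and Lemma B.1 give $\kappa_{V_s}\ge1/s-\Gamma/s^2\ge k-\Gamma/s^2$. Finally, $k\ge1/s-1/(s^2u)=a/(1+as)$. ∎

### B.2 Toward larger noise

**Lemma B.3.** *Suppose that the log-Laplace transform $\Lambda$ of $\nu$ is finite and that, for some $b,\ell\ge0$ and all $\eta,h$,*
$$\Lambda(\eta+h)\le\Lambda(\eta)+\langle\nabla\Lambda(\eta),h\rangle+\tfrac b2|h|^2+\ell|h|.\tag{6}$$
*Then $\beta_\nu(-c)<\infty$ for every $c>0$ with $cb<1$.*

*Proof.* Fix $\theta$. By (6), the function $z\mapsto\Lambda(\theta+cz)-c|z|^2/2$ tends to $-\infty$ at infinity. At a maximizer we have $z=\nabla\Lambda(\eta)$, where $\eta=\theta+cz$. Moreover,
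$$e^{\langle\theta,y\rangle+c|y|^2/2}\,\nu(\mathrm dy)\propto e^{c|y-z|^2/2}\,\nu_{0,\eta}(\mathrm dy).$$

Let $W=Y-z$ with $Y\sim\nu_{0,\eta}$, and let $G$ be an independent standard Gaussian vector. Choose $c'>c$ with $c'b<1$. By (6),
$$\mathbb Ee^{c'|W|^2/2}=\mathbb Ee^{\sqrt{c'}\langle G,W\rangle}\le\mathbb Ee^{c'b|G|^2/2+\ell\sqrt{c'}|G|}=:C<\infty,$$
and $C$ does not depend on $\theta$. Hence
$$1\le\mathbb Ee^{c|W|^2/2}\le C,\qquad \mathbb E\big[|W|^2e^{c|W|^2/2}\big]\le\frac{2C}{c'-c}.$$
So $\nu_{-c,\theta}$ is well defined, and its covariance is bounded uniformly in $\theta$. ∎

If $\beta(-a)<\infty$, then (6) holds for $\nu=\pi_{-a,0}$ with $b=\beta(-a)$ and $\ell=0$. Thus $\beta(-a-c)<\infty$ for small $c>0$. Together with Theorem 3.3, this gives
$$\{a\in\mathbb R:\beta(-a)<\infty\}=(-\infty,\alpha_\star).\tag{7}$$

### B.3 Proof of Theorem 3.4

By (7), TS is equivalent to $\alpha_\star>0$. By (2) and (7), the score at time $t>0$ is Lipschitz exactly when $1+\alpha_\star s>0$. By (1),
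$$\kappa_{U_t}(r)=(1+s)\,\kappa_{V_s}(e^tr).\tag{8}$$
For (i) and (ii), it remains to compare $\kappa_{V_s}$ with $\alpha_\star/(1+\alpha_\star s)$.

**Upper bound for $t>0$.** Suppose that $k=\kappa_{V_s}(r_0)>-\infty$ for some $r_0$. Let $\Lambda$ be the log-Laplace transform of $\pi_{1/s,0}$, so that $\nabla\Lambda(x/s)=x-s\nabla V_s(x)$. Put $\rho=r_0/s$ and $b=s(1-sk)$. For all $\eta$ and all unit vectors $e$,
$$0\le\langle\nabla\Lambda(\eta+\rho e)-\nabla\Lambda(\eta),e\rangle\le b\rho.$$
Summing consecutive increments and using the convexity of $\Lambda$, we get
$$\langle\nabla\Lambda(\eta+ve)-\nabla\Lambda(\eta),e\rangle\le b(v+\rho)\qquad\text{for all }v\ge0.$$
Integration gives (6) with $\ell=b\rho$. By Lemma B.3, $\alpha_\star\ge1/b-1/s$, that is,
$$1+\alpha_\star s\ge\frac1{1-sk}>0,$$
with $1/0=\infty$. This proves (ii). In case (i), it gives $k\le\alpha_\star/(1+\alpha_\star s)$.

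**Lower bound for $t>0$.** For $-1/s<a<\alpha_\star$, Lemma B.2 gives $\liminf_{r\to\infty}\kappa_{V_s}(r)\ge a/(1+as)$. Letting $a\uparrow\alpha_\star$ and using (8) proves (i).

**Upper bound for $t=0$.** Let $\nabla U$ be $L$-Lipschitz, and put $k=\kappa_U(r_0)\in[-L,L]$. Cutting a segment into pieces of length $r_0$ and a remainder gives
$$\langle\nabla U(y+re)-\nabla U(y),e\rangle\ge kr-2Lr_0.$$
For $a<k$ and any $\theta$, the function $\Phi(y)=U(y)-a|y|^2/2-\langle\theta,y\rangle$ is therefore coercive. At a minimizer $y_0$,
$$\tfrac{k-a}2|y-y_0|^2-2Lr_0|y-y_0|\le\Phi(y)-\Phi(y_0)\le\tfrac{L+|a|}2|y-y_0|^2.$$
These inequalities bound the second moment of $\pi_{-a,\theta}\propto e^{-\Phi}$ about $y_0$, uniformly in $\theta$. Hence $\alpha_\star\ge k$.

**Lower bound for $t=0$.** Fix a real number $a<\alpha_\star$, and take $s>0$ with $sL<1$ and $1+as>0$. Given $y$, put $x=y+s\nabla U(y)$. The posterior $\pi_{1/s,x/s}$ has potential
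$$\Psi(w)=U(w)+\frac{|w-x|^2}{2s},$$
which is $(1/s-L)$-strongly convex and minimal at $y$. If $W$ has this posterior law, integration by parts gives
$$d=\mathbb E\langle\nabla\Psi(W),W-y\rangle\ge(1/s-L)\,\mathbb E|W-y|^2.$$
So $\nabla V_s(x)-\nabla U(y)=(y-m_s(x))/s$ is bounded uniformly in $y$.

Now take two points $y,y'$, and put $v=y-y'$ and $g=\nabla U(y)-\nabla U(y')$, so that $|g|\le L|v|$. Apply Lemma B.2 to the corresponding points $x,x'$, whose difference is $v+sg$. With $k_s=a/(1+as)$ and a constant $C$ independent of $y,y'$, we obtain
$$\langle g,v+sg\rangle\ge k_s|v+sg|^2-C|v|.$$
Consequently,
$$\liminf_{r\to\infty}\kappa_U(r)\ge k_s-|k_s|(2sL+s^2L^2)-sL^2.$$
Letting $s\downarrow0$ and then $a\uparrow\alpha_\star$ proves (iii). ∎

## C. Main Theorem and switching times

By (1), contractivity at time $t$ means that $q_s$ is $\frac1{2(1+s)}$-strongly log-concave. By (BL2), both contractivity and log-concavity persist at all later times.

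### C.1 Proof of Theorem 5.1

The value of $L_t$ follows from (1) and (2). Apply Lemma B.2 with $a=0$, so that $k=1/(s+\beta)$ and $\Gamma=\Gamma_s$. With $K=(1+s)\Gamma_s/s^2$, equations (5) and (8) give
$$\kappa_{U_t}(r)\ge\alpha_t-\min\{K,\ 2\sqrt K/r\}.$$
Lemma D.1 now gives weak convexity with $M_t=2K$.

Next, (2) and Theorem 3.3 yield
$$\nabla^2U_t\succeq\frac{(1+s)(s-\Gamma_s)}{s^2}\,I.$$
Thus $p_t$ is log-concave as soon as $\Gamma_s\le s$. This holds if $s\ge\Theta$, and also if $s(s-3\beta)\ge\beta\Theta$. Likewise, $b_t$ is contractive as soon as $\Gamma_s\le s/2$, which holds if $s(s-7\beta)\ge2\beta\Theta$. The upper bounds follow.

Finally, suppose that $b_t$ is contractive. By (BL1), every linear tilt of $q_s$ has covariance at most $2(1+s)I$. The tilt by $\theta$ has covariance $\operatorname{Cov}\pi_{0,\theta}+sI$. Hence $\beta\le s+2$. ∎

### C.2 Proof of Theorem 3.2

The implications (a)⇒(b)⇒(c) and (d)⇒(c) are immediate. If (c) holds, then $\sup_r\kappa_{U_t}(r)>0$, so Theorem 3.4 gives $\alpha_\star>0$, which is (e). If (e) holds, Theorem 5.1 and Lemma B.2 with $a=0$ give (a) and (d).

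Suppose that $\pi$ satisfies H1. Then $\nabla U$ is Lipschitz and $\sup_r\kappa_U(r)>0$. By Theorem 3.4(iii), $\alpha_\star>0$, so $T^\star<\infty$.

Conversely, suppose that $\nabla U$ is $L$-Lipschitz and $T^\star<\infty$. By Theorem 3.4(iii), $\kappa_U(r)\to\alpha_\star\in(0,L]$. Put $\alpha=\alpha_\star/2$, and choose $R$ such that $\kappa_U(r)\ge\alpha$ for $r>R$. For $K$ large enough,
$$\alpha-\kappa_U(r)\le(\alpha+L)\mathbf 1_{\{r\le R\}}\le\min\{K,\ 2\sqrt K/r\}.$$
Lemma D.1 gives H1. ∎

### C.3 Proof of Theorem 5.2

The upper bounds follow from Theorems 3.3 and 5.1, since $\beta\le1$ and $\Theta\le d$. For the lower bound in (3), we may assume that $d-6>4s\log d$.

**Step 1. The example.** Set
$$c=1+\frac2d,\qquad\lambda=\frac1{cs},\qquad A^2=\frac{\lambda(d-1)-4\log d}{1+\lambda}.$$
Then $A^2>0$, because $(d-1)/c\ge d-3$. Define
$$\nu\propto\mathcal N(0,1)\otimes\operatorname{Unif}\{-1,1\}^{d-1}+\frac{e^{-A^2/2}}d\,\big(\delta_{Ae_1}+\delta_{-Ae_1}\big).$$

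**Step 2. Linear tilts.** After tilting by $\theta$, the product component has mass $e^{\theta_1^2/2}\prod_{i\ge2}\cosh\theta_i$, covariance at most $I$, and mean
$$m=(\theta_1,\tanh\theta_2,\dots,\tanh\theta_d).$$
Put $v_\pm=\pm Ae_1-m$. Relative to the product component, the atoms have weights
$$\omega_\pm=\frac1d\,e^{-(\theta_1\mp A)^2/2}\prod_{i\ge2}\frac1{\cosh\theta_i}\le\frac1d\,e^{-|v_\pm|^2/2},$$
where we used $\cosh^{-2}=1-\tanh^2\le e^{-\tanh^2}$. Take second moments about $m$ and use $xe^{-x/2}\le1$. This gives
$$\|\operatorname{Cov}\nu_{0,\theta}\|_{\rm op}\le1+\omega_+|v_+|^2+\omega_-|v_-|^2\le c.$$

**Step 3. The Gaussian tilt.** After reweighting by $e^{-\lambda|y|^2/2}$, the product component has mass at most $e^{-\lambda(d-1)/2}$. The two atoms have total mass
$$\frac2d\,e^{-(1+\lambda)A^2/2}=2d\,e^{-\lambda(d-1)/2}.$$
They therefore carry probability at least $1-1/d$ under the centred law $\nu_{\lambda,0}$. So $\beta_\nu(\lambda)\ge(1-1/d)A^2$.

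Let $\pi$ be the image of $\nu$ under $y\mapsto y/\sqrt c$. Then $\beta\le1$. Using $\lambda\le1/s$, we find
$$\beta(1/s)=\frac{\beta_\nu(\lambda)}c\ge\frac{d-1}{d+2}\,A^2\ge\frac{d\big(\frac{d-1}{d+2}\big)^2-4s\log d}{1+s}\ge\frac{d-6-4s\log d}{1+s}.$$
This proves (3).

**Step 4. Consequences.** By (1) and (2), $p_t$ is log-concave if and only if $\beta(1/s)\le s$. Similarly, $b_t$ is contractive if and only if
$$\beta(1/s)\le\frac{s(2+s)}{2(1+s)}.$$
For large $d$, the example violates the first condition when built with $s=\sqrt d-3\log d$. It violates the second when built with $s=\sqrt{2d}-5\log d$. Both properties persist once they hold, so they also fail at all earlier times. This gives the lower bounds on $\xi^\star$ and $T^\star$.

Finally, any admissible pair $(\alpha,M)$ for $U_t$ satisfies $\nabla^2U_t\succeq(\alpha-M)I$. Hence
$$M\ge\frac{(1+s)(\beta(1/s)-s)}{s^2}.$$
For fixed $s$, the example makes the right-hand side at least $(1-o(1))\,d/s^2$. Theorem 5.1 gives $M_t\le2(d+4s)/s^2$ whenever $\beta\le1$. ∎

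## D. Technical lemmata

**Lemma D.1.** *For $K,r>0$, we have $\min\{K,2\sqrt K/r\}\le f_{2K}(r)/r$.*

*Proof.* By concavity and monotonicity, $\tanh w\ge\tanh(1)\min\{w,1\}$ for $w\ge0$. Thus $f_M(r)/r\ge\tanh(1)\min\{M,2\sqrt M/r\}$. Take $M=2K$ and use $\tanh1>1/\sqrt2$. ∎

**Lemma D.2.** *If the maximum $G$ of finitely many polynomials of degree at most two on $\mathbb R^d$ is differentiable, then $G$ equals one of them.*

*Proof.* Restrict to a line and fix a point on it. The polynomials attaining the maximum at that point touch $G$ from below, so they share its value and derivative. The one with the largest second derivative therefore equals $G$ nearby. Thus $G$ is locally polynomial on the line, and hence a single polynomial there.

Discard repeated polynomials, and choose a point $x_0$ at which their values are pairwise distinct. The largest one at $x_0$ equals $G$ near $x_0$, and therefore on every line through $x_0$. ∎
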